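\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Xbar}{\overline X}
\newcommand{\ybar}{\overline y}
\newcommand{\xibar}{\overline\xi}
\newcommand{\sighat}{\widehat\sigma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{On Variance-Specific Regret Bounds in Gaussian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ren and Zhang proved that an upper confidence bound index with a constant level of exploration has regret at most $\sum_a\{\sigma^2(2\log T-3\log\log T+O(1))/\Delta_a+\Delta_a\}$ in every Gaussian bandit with gaps $\Delta_a$ and variances at most $\sigma^2$. We determine how far this bound can be improved by charging each arm only its own variance. The leading term survives, but the second term changes sign: the best possible factor is $2\log T+3\log\log T+O(1)$. When the coefficient of $\sum_a\Delta_a$ tends to infinity, we find the optimal factor up to $o(1)$, including its dependence on the number of arms. The lower bound holds for all allocation rules. It is attained with a constant level of exploration, for both known and unknown variances. For known variances with a restricted ratio, we identify the optimal coefficient of $\log\log T$, which takes every value between $-3$ and $3$.
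\end{abstract}
\maketitle

\section{Introduction}
In the bandit problem of \cite{robbins1952}, an agent draws $T$ observations, one at a time, from $K$ populations (arms) with unknown means $\mu_1,\ldots,\mu_K$. Each draw from arm $a$ loses $\Delta_a=\max_j\mu_j-\mu_a$ in expectation, and the regret $R_T$ is the expected total loss. An inferior arm has to be sampled until its inferiority is evident, which takes longer if the arm is noisy. It is therefore natural to ask for regret bounds in which each arm is charged according to its own gap and its own variance. We call such bounds variance-specific, and we study the best ones available for Gaussian rewards.

\subsection{Information lower bounds}
Let $\sigma_a^2$ be the variance of arm $a$ and $\gamma_a=\Delta_a/\sigma_a$. By \cite{lairobbins1985} and \cite{bk1996}, a rule whose regret is subpolynomial in every Gaussian bandit satisfies
\begin{equation}\label{info}
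\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{a:\Delta_a>0}\frac{2\Delta_a}{I(\gamma_a)},\qquad
I(\gamma)=\begin{cases}\gamma^2,&\text{known variances},\\ \log(1+\gamma^2),&\text{unknown variances}.\end{cases}
\end{equation}
The variance of the optimal arm does not appear. For bounded rewards and a fixed bandit, \cite{ht2015} and \cite{ghms2022} obtained upper bounds with a negative second term of order $\log\log T$. \cite{gms2019} proved a lower bound with a negative second term of the same order.

\subsection{UCB with a constant level of exploration}
Upper confidence bound (UCB) indices go back to \cite{lai1987}. For Gaussian rewards with variances at most $\sigma^2$, \cite{rz2024} studied the index that adds $\sigma b/\sqrt n$ to the average of $n$ rewards, where $b$ is a constant. For fixed $K$, their Corollary 5 gives
\begin{equation}\label{RZ}
R_T\le\sum_{a:\Delta_a>0}\bigg\{\frac{\sigma^2(2\log T-3\log\log T+O(1))}{\Delta_a}+\Delta_a\bigg\}
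\end{equation}
once the initial draws are counted. The $O(1)$ term does not depend on the bandit. Thus \eqref{RZ} combines uniformity, a negative second term and, if all variances equal $\sigma^2$, the sharp leading constant. A precise regret formula for the same index is given by \cite{hkz2024}. When the variances differ, however, \eqref{RZ} charges every arm the largest one, and its leading term can exceed that of \eqref{info} by an arbitrary factor.

\subsection{Related developments}
For unknown variances, the UCB1-NORMAL rule of \cite{acf2002} has the variance-specific bound $\sum_a\{256\sigma_a^2(\log T)/\Delta_a+(8\log T+O(1))\Delta_a\}$. \cite{ams2009} proved a bound of the same form for bounded rewards, and \cite{ith2022} discussed the best first order constants in that setting. The constant in \eqref{info} was attained by \cite{kr1995} for known variances, and by \cite{ht2014} and \cite{chk2018} for unknown variances. The finite-time bound of \cite{chk2018} has a remainder of order $(\log T)^{3/4}\log\log T$, with a coefficient proportional to $\sum_a\sigma_*^3/\Delta_a^2$, where $\sigma_*^2$ is the variance of an optimal arm. It is therefore not variance-specific. These rules do not use the horizon, whereas we take $T$ as given, as \cite{rz2024} do.

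\subsection{Our contributions}
We consider bounds of the form
\begin{equation}\label{form}
R_T\le\sum_{a:\Delta_a>0}\Delta_a\bigg\{\frac{A}{I(\gamma_a)}+B\bigg\},
\end{equation}
where $A$ and $B$ do not depend on the means or the variances. For known variances, this is the form of \eqref{RZ} with $\sigma_a$ in place of $\sigma$.

First, we prove \eqref{form} with $A=2\log T+3\log\log T$ and an absolute constant $B$. For unknown variances, we are not aware of an earlier variance-specific bound with the leading constant of \eqref{info}.

Second, we prove that the term $+3\log\log T$ is necessary. More precisely, if $B\to\infty$ and $KB=T^{o(1)}$, then the smallest $A$ that any rule can achieve is
\begin{equation}\label{headline}
2\log\frac{T}{(K-1)B}+3\log\log T-\log(4\pi e)+o(1).
\end{equation}
A constant level of exploration attains \eqref{headline}. In particular, no exploration function that varies with the sample size can improve $A$ by more than $o(1)$.

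Third, for known variances, we describe the passage from $-3$ to $+3$ as the ratio of the variances grows. The coefficient $-3$ is attainable only when this ratio is $(\log T)^{o(1)}$.

The proofs build on sequential analysis. For tests of power one with size $\alpha$ and a fixed compact interval of alternatives, \cite{pollak1978} showed that the minimax expected information is $|\log\alpha|+\frac12\log|\log\alpha|+O(1)$, and \cite{ft2012} refined this to $o(1)$. Our lower bound needs alternatives whose range grows with $T$, so we prove a non-asymptotic inequality for an arbitrary set of alternatives. The optimality of a constant level is related to the theorem of \cite{lerche1986} that the repeated significance test is a Bayes test for Brownian motion when the sampling cost is proportional to the squared drift. As in \cite{rz2024}, we treat an underestimate of the optimal arm as the Type I error of a repeated significance test. We also need a form of the nonlinear renewal expansion of \cite{ls1979} that is uniform over all drifts.

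\subsection{Organization}
Section \ref{sec:main} states the results. Section \ref{sec:proofs} derives them from three lemmas on sequential tests, which are proved in Section \ref{sec:lemmas}.

\section{Main results}\label{sec:main}

\subsection{Problem setting}
There are $K\ge2$ arms. The $n$-th draw from arm $a$ returns $y_{a,n}\sim N(\mu_a,\sigma_a^2)$, where $\sigma_a>0$ and all the $y_{a,n}$ are independent. An allocation rule selects the arm $\phi_t$ at time $t$ from the earlier observations and an independent randomization, and it may depend on $T$. With $n_{a,t}=\sum_{j\le t}\ind\{\phi_j=a\}$, the regret is $R_T=\sum_a\Delta_a\E[n_{a,T}]$.

We treat two cases together. With \emph{known variances}, the rule may depend on $\sigma_1,\ldots,\sigma_K$. With \emph{unknown variances}, it may not. In each case $I(\gamma)$ is the corresponding function in \eqref{info}. Every statement applies to both cases unless we say otherwise. Let $A_T^*(K,B)$ be the infimum of the $A\ge0$ for which some rule satisfies \eqref{form} for all means and variances.

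We write $\varphi$ and $\Phi$ for the $N(0,1)$ density and distribution function, $\wedge$ and $\vee$ for minimum and maximum, $x_+=x\vee0$ and $\log_+x=1\vee\log x$. The letter $C$ denotes an absolute constant whose value may change from line to line, and $C_\eta$ a constant depending only on $\eta$.

\subsection{Regret bound for UCB with a constant level of exploration}
Let $\ybar_{a,n}$ be the average of $y_{a,1},\ldots,y_{a,n}$ and $\sighat_{a,n}^2=n^{-1}\sum_{i\le n}(y_{a,i}-\ybar_{a,n})^2$. Given a level $b>0$ and an integer $m\ge2$, we draw each arm $m$ times and then select
\begin{equation}\label{rule}
\phi_t\in\mathop{\rm arg\,max}_{1\le a\le K}U_{a,n_{a,t-1}},\qquad
U_{a,n}=\ybar_{a,n}+\begin{cases}\sigma_ab/\sqrt n,&\text{known variances},\\ \sighat_{a,n}\sqrt{e^{b^2/(n-1)}-1},&\text{unknown variances}.\end{cases}
\end{equation}
The first index is that of \cite{rz2024} with $\sigma_a$ in place of $\sigma$. The second is a fixed-horizon version of the indices of \cite{bk1996} and \cite{chk2018}, which have $n$ and $n-2$, respectively, in place of $n-1$.

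\begin{theorem}\label{th:simple}
Let $T\ge2K$, $m=2$ and $b^2=2\log T+3\log\log T$. In every Gaussian bandit, the rule \eqref{rule} satisfies
\[
\E[n_{a,T}]\le\frac{2\log T+3\log\log T}{I(\gamma_a)}+C\qquad\text{whenever }\Delta_a>0.
\]
\end{theorem}

\subsection{The lower bound and the optimal factor}
Define
\begin{equation}\label{Psi}
\Lambda=\frac{T\log(T/B)}{(K-1)B},\qquad \Psi=2\log\Lambda+\log\log\Lambda-\log(4\pi e).
\end{equation}
Fix $\sigma>0$. For real $\gamma$ and $0<s\le1$, let $\P_{\gamma,s}$ denote the bandit in which arm 1 is $N(-\gamma\sigma,\sigma^2)$ and every other arm is $N(0,s^2\sigma^2)$. Let $\Pi$ be the probability measure with density proportional to $1/\gamma$ on $[\gamma_-,\gamma_+]$, where $\gamma_-=(\log T)^2/\sqrt T$ and $\gamma_+=1/(\sqrt B\log T)$.

\begin{theorem}\label{th:lower}
Fix $\delta\in(0,1)$ and $x>0$. Let $B\ge1$ and $KB\le T^{1-\delta}$. Suppose that a rule satisfies \eqref{form}, with some finite $A$, in all Gaussian bandits with variances at most $\sigma^2$. Then, for all sufficiently small $s$,
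\begin{equation}\label{most}
\Pi\big\{\gamma:\ \gamma^2\E_{\gamma,s}[n_{1,T}]\le\Psi-x\big\}\le e^{-x/2}+o(1),
\end{equation}
and $A\ge\Psi-x-o(1)$. The $o(1)$ terms depend only on $(T,\delta,x)$ and vanish as $T\to\infty$.
\end{theorem}

\begin{remark}
The right-hand side of \eqref{most} does not involve $A$. Thus a variance-specific guarantee with additive coefficient $B$, however large its factor $A$, forces a factor of at least $\Psi-O(1)$ at most gaps on the logarithmic scale. The bandits in \eqref{most} depend on $T$, so the theorem is compatible with negative second terms at a fixed bandit.
\end{remark}

The rule \eqref{rule} attains this lower bound.

\begin{theorem}\label{th:upper}
Fix $\delta\in(0,1)$ and $x>0$. There are constants $B_x$ and $T_{x,\delta}$ such that, if $B\ge B_x$, $T\ge T_{x,\delta}$ and $KB\le T^{1-\delta}$, then the rule \eqref{rule} with
\[
b^2=\Psi+1+x/2,\qquad m=2\vee\lfloor B/\log T\rfloor
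\]
satisfies \eqref{form} with $A=\Psi+x$ in every Gaussian bandit.
\end{theorem}

As $x$ is arbitrary, Theorems \ref{th:simple}, \ref{th:lower} and \ref{th:upper} give the following.

\begin{corollary}\label{cor}
If $T\to\infty$ and $B\to\infty$ with $KB\le T^{1-\delta}$, then $A_T^*(K,B)=\Psi+o(1)$. This reduces to \eqref{headline} when $KB=T^{o(1)}$. If $K$ and $B$ are fixed and $B$ exceeds an absolute constant, then
\[
A_T^*(K,B)=2\log T+3\log\log T+O(1).
\]
\end{corollary}

\begin{remark}
The terms of \eqref{headline} can be read as follows. When the inferior arms are nearly deterministic, \eqref{form} allows the optimal arm to be abandoned with probability at most about $\alpha=(K-1)B/T$, however small its advantage. A test of size $\alpha$ costs $2\log(1/\alpha)$. Not knowing the gap within a given scale adds $\log\log T$. Sharing $\alpha$ among the order $\log T$ scales of the gap adds $2\log\log T$.
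\end{remark}

\subsection{Bounded variance ratio}
Let $A_T^*(K,B;\rho)$ be defined as $A_T^*(K,B)$, except that \eqref{form} is required only when $\max_a\sigma_a^2\le\rho\min_a\sigma_a^2$.

\begin{theorem}\label{th:ratio}
Suppose that the variances are known, that $K$ and $B$ are fixed, and that $B$ exceeds an absolute constant. Then, uniformly in $1\le\rho\le\infty$,
\begin{align*}
A_T^*(K,B;\rho)={}&2\log T-3\log\log T+2\log\{\rho\wedge(\log T)^2\}\\
&+2\log\log_+(\rho\wedge T)+O(\log\log\log T).
\end{align*}
The remainder is $O(1)$ for $\rho\ge(\log T)^4$. The upper bounds are attained by \eqref{rule}.
\end{theorem}

\begin{remark}
The optimal coefficient of $\log\log T$ is $-3+2(u\wedge2)$ for $\rho=(\log T)^u$, $u\ge0$. It is $1+2u$ for $\rho=\exp\{(\log T)^u\}$, $0<u\le1$. The sign changes at $\rho=(\log T)^{3/2}$, so the loss of the negative term in \eqref{RZ} does not require extreme variances.
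\end{remark}

\section{Proofs of regret bounds}\label{sec:proofs}
Throughout this section $L=\log T$. For the upper bounds, we label the arms so that $\mu_1\ge\cdots\ge\mu_K$ and put
\[
V_j=\min_{m\le n\le T}U_{j,n},\qquad \tau_a(h)=\inf\{n\ge m:U_{a,n}<\mu_a+h\}.
\]
After the initialization, the index of the selected arm is always at least $\max_jV_j$. Hence
\begin{equation}\label{path}
n_{a,T}\le\tau_a(h)\qquad\text{on the event }\{\max\nolimits_jV_j\ge\mu_a+h\}.
\end{equation}
We apply Lemmas \ref{lm:size} and \ref{lm:time} to $X_i=(\mu_a+h-y_{a,i})/\sigma_a$. For $M\ge m$, $h>0$, $0<\eta<1$ and $b$ larger than a constant depending only on $\eta$, they give
\begin{align}
\P\{\tau_a(0)\le M\}&\le(1+C/b)\,b\varphi(b)\big\{\tfrac12\log(M/m)+C\big\},\label{size}\\
\E[\tau_a(h)]&\le(b^2-1+\eta)/I(h/\sigma_a)+C_\eta m.\label{time}
\end{align}
Note that $\{V_a<\mu_a\}=\{\tau_a(0)\le T\}$.

For the lower bounds, we take $\sigma=1$ by scaling. Fix an arm $a$, and let $\mathscr G_n$ be generated by $y_{a,1},\ldots,y_{a,n}$, the entire reward sequences of the other arms and the randomization. For any rule, $n_{a,T}$ is a bounded stopping time for $(\mathscr G_n)$. Indeed, $\mathscr G_n$ determines the course of the rule until it either ends or asks for $y_{a,n+1}$.

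Finally, if $B\ge1$ and $KB\le T^{1-\delta}$, then $\delta L\le\Psi\le3L$ for large $T$, and \eqref{Psi} gives
\begin{equation}\label{Psi2}
(2\pi e/\Psi)^{1/2}e^{\Psi/2}=(1+o(1))\Lambda/2.
\end{equation}

\subsection{Proof of Theorem \ref{th:simple}}
As $n_{a,T}\le T$, we may assume that $T$ exceeds an absolute constant. Since $b\varphi(b)\le C/(TL)$, \eqref{size} gives $\P\{V_1<\mu_1\}\le C/T$. By \eqref{path},
\[
n_{a,T}\le\tau_a(\Delta_a)+T\ind\{V_1<\mu_1\}.
\]
It remains to apply \eqref{time} with $\eta=1/2$. \qed

\subsection{Proof of Theorem \ref{th:lower}}
Put $\eps=1/T$, and let $s$ be so small that $A/I(\eps/s)\le B/L$. Under $\P_{-\eps,s}$, arm 1 is optimal and the other arms have gap $\eps$. Therefore \eqref{form} gives $\E_{-\eps,s}[T-n_{1,T}]\le(K-1)B(1+1/L)$. For $F=\{n_{1,T}\le T/L\}$, Markov's inequality yields
\[
\P_{-\eps,s}(F)\le\alpha:=\frac{(K-1)B(1+1/L)}{T(1-1/L)}=O(T^{-\delta}).
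\]

Let $\Gamma\subset[\gamma_-,\gamma_+]$ be the set in \eqref{most}. It is closed, because the expectation is continuous in $\gamma$. Under $\P_{\gamma,s}$, the variables $X_i=\eps-y_{1,i}$ are $N(\theta,1)$ with $\theta=\gamma+\eps$. For $\gamma\in\Gamma$ we have $1\le\theta/\gamma\le1+T^{-1/2}$, so that
\[
\theta^2\E_{\gamma,s}[n_{1,T}]\le\Psi-x+o(1),\qquad \P_{\gamma,s}(F^c)\le\frac{3L}{\gamma_-^2}\cdot\frac LT=\frac3{L^2}.
\]
We apply Lemma \ref{lm:lower} with $N=n_{1,T}$ and $\Theta=\Gamma+\eps$. In view of \eqref{Psi2},
\[
\int_\Gamma\frac{d\gamma}\gamma\le(1+o(1))\,\alpha\,\frac\Lambda2\,e^{-x/2}=(1+o(1))\frac{\log(T/B)}2\,e^{-x/2}.
\]
Since $\log(\gamma_+/\gamma_-)=\frac12\log(T/B)-3\log L$ and $\log(T/B)\ge\delta L$, this proves \eqref{most}.

For large $T$, it follows that some $\gamma\in[\gamma_-,\gamma_+]$ lies outside $\Gamma$. At this $\gamma$, arm 1 is the only inferior arm. As $\gamma^2/I(\gamma)\le1+\gamma^2$, \eqref{form} gives
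\[
\Psi-x<\gamma^2\E_{\gamma,s}[n_{1,T}]\le A(1+\gamma^2)+B\gamma^2\le A(1+L^{-2})+L^{-2}.
\]
Hence $A\ge\Psi-x-o(1)$. \qed

\subsection{Proof of Theorem \ref{th:upper}}
Choose $\eta\in(0,1/2)$ with $\eta\le x/4$ and $e^{-x/4}/(1-\eta)\le1-2\eta$. The events $F_j=\{V_j<\mu_j\}$ are independent and have a common probability $\alpha$. By \eqref{Psi2}, $b\varphi(b)=(2+o(1))e^{-x/4}/\Lambda$. Also $\log(T/m)\le\log(T/B)+\log(2L)$. Thus \eqref{size} gives
\begin{equation}\label{alpha}
\alpha\le(1+o(1))e^{-x/4}(K-1)B/T.
\end{equation}

Outside $F_1$, \eqref{path} gives $n_{a,T}\le\tau_a(\Delta_a)$ for every inferior arm. To handle $F_1$, let $J$ be the smallest $j\ge2$ for which $F_j$ does not occur, with $J=K$ if there is none. If $(1-\eta)\Delta_a>\Delta_J$, then $J<K$ and $V_J\ge\mu_J\ge\mu_a+\eta\Delta_a$, so that $n_{a,T}\le\tau_a(\eta\Delta_a)$. The remaining arms together lose at most $T\Delta_J/(1-\eta)$. Since $F_1$ is independent of the rewards of arms $2,\ldots,K$,
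\begin{equation}\label{decomp}
R_T\le\sum_{a:\Delta_a>0}\Delta_a\big\{\E[\tau_a(\Delta_a)]+\alpha\E[\tau_a(\eta\Delta_a)]\big\}+\frac{\alpha T}{1-\eta}\E[\Delta_J].
\end{equation}
We have $\P\{J=j\}\le\alpha^{j-2}$. As $\alpha^{j-2}$ decreases and $\Delta_j$ increases in $j$, Chebyshev's sum inequality yields
\[
\E[\Delta_J]\le\sum_{j=2}^K\alpha^{j-2}\Delta_j\le\frac{1}{(1-\alpha)(K-1)}\sum_{j=2}^K\Delta_j.
\]
We insert this and \eqref{time} in \eqref{decomp} and use $I(\eta\gamma)\ge\eta^2I(\gamma)$. The result is \eqref{form} with the coefficients
\[
A'=b^2-1+\eta+\frac{\alpha b^2}{\eta^2},\qquad B'=2C_\eta m+\frac{\alpha T}{(1-\eta)(1-\alpha)(K-1)}.
\]
By \eqref{alpha}, $\alpha b^2\to0$, so that $A'\le\Psi+x$ for large $T$. The second term of $B'$ is at most $(1-2\eta+o(1))B$. The first is at most $\eta B$ if $B\ge4C_\eta/\eta$ and $L\ge2C_\eta/\eta$. Hence $B'\le B$ for large $T$. \qed

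\subsection{Proof of Theorem \ref{th:ratio}}
We assume that $T$ is large.

\emph{Upper bound.} Theorem \ref{th:simple} covers $\rho\ge T$, so let $\rho<T$. We use \eqref{rule} with $m=2$ and a level satisfying $L\le b^2\le3L$. For an inferior arm $a$, \eqref{path} gives
\[
n_{a,T}\le\tau_a(\Delta_a)+\tau_a(\Delta_a/2)\ind\{V_1<\mu_1\}+T\ind\{V_1<\mu_1-\Delta_a/2\}.
\]
By \eqref{size}, $b^2\P\{V_1<\mu_1\}=o(1)$. Independence and \eqref{time} with $\eta=1/2$ then yield
\[
\E[n_{a,T}]\le b^2/\gamma_a^2+C+Tp_a,\qquad p_a=\P\{V_1<\mu_1-\Delta_a/2\}.
\]
It suffices to show that $Tp_a\le C+C/\gamma_a^2$ for the levels chosen below. Put $g=\Delta_a/(2\sigma_1)$, so that $g^2\ge\gamma_a^2/(4\rho)$.

For $\rho\le L^2$, take $b^2=2\log(T\rho)-3\log L$. The union bound, used as in Lemma 8 of \cite{rz2024}, gives
\[
p_a\le\sum_{n\ge1}\Phi(-b-g\sqrt n)\le\frac{\varphi(b)}b\int_0^\infty e^{-bg\sqrt t}\,dt\le\frac{8\rho\varphi(b)}{b^3\gamma_a^2}\le\frac C{T\gamma_a^2}.
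\]

For $L^2<\rho<T$, take $b^2=2L+\log L+2\log\log\rho$ and $M=2+\lceil2L/g^2\rceil$. Let $S_n=n(\mu_1-\ybar_{1,n})/\sigma_1$. By the maximal inequality for the martingale $\exp(gS_n-ng^2/2)$, the probability that $S_n\ge gn$ for some $n\ge M$ is at most $e^{-Mg^2/2}\le1/T$. Hence $p_a\le\P\{\tau_1(0)\le M\}+1/T$. Now $M\le8L\rho(1+\gamma_a^{-2})$, so that $\log M\le C\log\rho+\gamma_a^{-2}$. As $Tb\varphi(b)\le C/\log\rho$, the required bound follows from \eqref{size}.

\emph{Lower bound.} In this part $C$ may depend on $K$ and $B$. Suppose that a rule satisfies \eqref{form} whenever the variance ratio is at most $\rho$. We may assume that $L\le A\le2L+4\log L$.

We begin with a step common to all $\rho$. Let $1/\rho\le s^2\le1$ and $\eps\ge\sqrt{L/T}$, and let $\Gamma\subset[\eps L,2]$ be an interval with $H=\int_\Gamma d\gamma/\gamma$. For $\gamma\in\Gamma$, \eqref{form} gives $(\gamma+\eps)^2\E_{\gamma,s}[n_{1,T}]\le A+C$ and $\P_{\gamma,s}\{n_{1,T}>T/2\}\le C/L^2$. We apply Lemma \ref{lm:lower} with $X_i=\eps-y_{1,i}$, $F=\{n_{1,T}\le T/2\}$ and $\Theta=\Gamma+\eps$. It shows that
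\begin{equation}\label{step}
\P_{-\eps,s}(F)\le\alpha\le T^{-1/2}\quad\text{implies}\quad A\ge2\log(H/\alpha)+\log L-C.
\end{equation}

For $\rho\ge L^4$, let $\rho_0=\rho\wedge T$, $s^2=1/\rho_0$, $\eps^2=L/\rho_0$ and $\Gamma=[\eps L,1]$. Then $\E_{-\eps,s}[T-n_{1,T}]\le(K-1)(A/L+B)\le C$, so we may take $\alpha=C/T$. Moreover $H=\frac12\log(\rho_0/L^3)\ge\frac18\log\rho_0$. By \eqref{step},
\[
A\ge2L+\log L+2\log\log\rho_0-C.
\]

For $\rho\le L^2$, let $s^2=1/\rho$, $\eps=1/L$ and $\Gamma=[1,2]$. Write $\P=\P_{-\eps,s}$ and $\kappa=\rho/L^2\in[L^{-2},1]$. By \eqref{form},
\begin{equation}\label{budget}
\kappa\sum_{a\ge2}\E[n_{a,T}]\le(K-1)(2L+4\log L+B).
\end{equation}
We show that ordinary exploration uses almost all of this allowance. Let $t_0=\lfloor T/(4K)\rfloor$, fix $a\ge2$, and let $\P'$ be obtained from $\P$ by raising $\mu_a$ to $\eps+\eps^2$. Under $\P'$, arm $a$ is optimal and the other gaps lie in $[L^{-2},1]$. Thus \eqref{form} gives $R_T\le CL^3$ and $\E'[T-n_{a,T}]\le CL^5$. The event $G=\{n_{a,T}<t_0\}$ therefore has $\P'(G)\le CL^5/T$, while $\P(G^c)\le CL^3/T$ by \eqref{budget}.

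The event $G$ is determined at the stopping time $n_{a,T}\wedge t_0$. By Wald's identity and the data processing inequality for the Kullback--Leibler divergence,
\[
\tfrac12\kappa(1+\eps)^2\,\E[n_{a,T}\wedge t_0]\ge\P(G)\log\frac1{\P'(G)}-\log2\ge L-5\log L-C.
\]
Hence $\kappa\E[n_{a,T}\wedge t_0]\ge2L-10\log L-C$. Subtracting these inequalities from \eqref{budget}, we obtain $\kappa\sum_{a\ge2}\E[(n_{a,T}-t_0)_+]\le C\log L$. On $F$ we have $\sum_{a\ge2}(n_{a,T}-t_0)_+\ge T/4$. We may thus take $\alpha=CL^2(\log L)/(T\rho)$ in \eqref{step}, which gives
\[
A\ge2\log(T\rho)-3\log L-2\log\log L-C.
\]
For $L^2<\rho<L^4$, the claim follows from the case $\rho=L^2$, because $A_T^*(K,B;\rho)$ is nondecreasing in $\rho$. \qed

\section{Technical lemmas}\label{sec:lemmas}
In this section $X_1,X_2,\ldots$ are independent $N(\theta,1)$ variables under $\P_\theta$. We write $S_n=\sum_{i\le n}X_i$, $\Xbar_n=S_n/n$ and $\sighat_n^2=n^{-1}\sum_{i\le n}(X_i-\Xbar_n)^2$.

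The first lemma bounds the logarithmic measure of the set of alternatives at which a test of size $\alpha$ can stop quickly. Let $\mathscr G_n$ be generated by $X_1,\ldots,X_n$ and an independent random element whose law does not depend on $\theta$.

\begin{lemma}\label{lm:lower}
Let $N$ be a bounded stopping time for $(\mathscr G_n)$, and let $F\in\mathscr G_N$ satisfy $\P_0(F)\le\alpha$. Let $A\ge2$, and let $\Theta\subset(0,\infty)$ be a Borel set on which $\theta^2\E_\theta[N]\le A$ and $\P_\theta(F^c)\le p$. Then
\[
\big(1-2A\alpha-Ap-\sqrt{2p}\big)\int_\Theta\frac{d\theta}\theta\le(1+C/A)\,\alpha\,(2\pi e/A)^{1/2}e^{A/2}.
\]
\end{lemma}

\begin{proof}
Let $\ell_\theta=\theta S_N-N\theta^2/2$ be the log-likelihood ratio of $\P_\theta$ to $\P_0$ on $\mathscr G_N$, and put $c=A/2+1$. For $\theta\in\Theta$, Wald's identity gives $\E_\theta[c-\ell_\theta]\ge1$. We remove two small parts of this expectation. Since $\P_\theta\{\ell_\theta<-x\}\le e^{-x}$, we have $\E_\theta[(-\ell_\theta)_+^2]\le2$, and the Cauchy--Schwarz inequality yields
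\[
\E_\theta[c-\ell_\theta;F^c]\le Ap+\sqrt{2p}.
\]
Since $e^x(c-x)$ increases for $x\le1$,
\[
\E_\theta[c-\ell_\theta;F,\ell_\theta<1]=\E_0[e^{\ell_\theta}(c-\ell_\theta);F,\ell_\theta<1]\le e(c-1)\alpha\le2A\alpha.
\]
With $f(x)=e^x(c-x)\ind\{1\le x\le c\}$, it follows that $\E_0[f(\ell_\theta);F]\ge1-2A\alpha-Ap-\sqrt{2p}$. By Fubini's theorem, it suffices to prove that, on every sample path,
\begin{equation}\label{pointwise}
\int_0^\infty f(\ell_\theta)\frac{d\theta}\theta\le(1+C/c)\sqrt{\pi/c}\;e^{c-1/2}.
\end{equation}

The integral vanishes unless $N\ge1$ and $z=S_N/\sqrt N>\sqrt2$. In that case put $v=z^2/2$ and $u=\theta\sqrt N$, so that $\ell_\theta=uz-u^2/2$. Each value $x\in(0,v)$ is taken at the two points $u_\pm=z\pm\sqrt{z^2-2x}$, and $1/u_++1/u_-=z/x$. The integral therefore equals
\[
G(v)=\int_1^{c\wedge v}e^x(c-x)\sqrt{\frac v{v-x}}\,\frac{dx}x.
\]
For $v\ge c$ we have $G(v)\le G(c)$. For $v\le c$, write $v=c-w$ and $x=v-t$. As $x\ge1$, we have $1/x\le(1+w+t)/c$, and hence $c/x=1+(w+t)/x\le1+(1+w+t)^2/c$. Using also $\sqrt v\le\sqrt c$, we find that
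\[
G(v)\le\frac{e^{c-w}}{\sqrt c}\int_0^\infty\frac{e^{-t}(w+t)}{\sqrt t}\Big\{1+\frac{(1+w+t)^2}c\Big\}dt
\le\frac{e^c}{\sqrt c}\Big\{\sqrt\pi\,e^{-w}\big(w+\tfrac12\big)+\frac Cc\Big\}.
\]
The maximum of $e^{-w}(w+\frac12)$ is $e^{-1/2}$. This proves \eqref{pointwise}.
\end{proof}

The other two lemmas concern the repeated significance test behind \eqref{rule}. With $c_n=(e^{b^2/(n-1)}-1)^{1/2}$ and $m\ge2$, define
\[
\tau=\begin{cases}\inf\{n\ge m:\Xbar_n>b/\sqrt n\},&\text{known variances},\\ \inf\{n\ge m:\Xbar_n>c_n\sighat_n\},&\text{unknown variances}.\end{cases}
\]
Approximations to the size of such tests are classical \citep{siegmund1985}, and Lemma 10 of \cite{rz2024} is a two-sided Brownian counterpart of the next lemma. The proof uses the method of mixtures \citep{robbins1970} and, for the $t$-statistic, the scale-invariant likelihood ratio martingale of \cite{lai1976}.

\begin{lemma}\label{lm:size}
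If $b$ exceeds an absolute constant, then for all $M\ge m\ge2$,
\[
\P_0\{\tau\le M\}\le(1+C/b)\,b\varphi(b)\big\{\tfrac12\log(M/m)+C\big\}.
\]
\end{lemma}

\begin{proof}
Let $k(u)=u^{-1}\ind\{b/2\le u\le4b\}$. Chebyshev's inequality and the bound $1/u\ge1/q-(u-q)/q^2$ for $u>0$ show that, for any random variable $Q$,
\begin{equation}\label{k}
\E[k(Q)]\ge(1-C/b)/q\qquad\text{if }b\le q\le2b\text{ and }\E[(Q-q)^2]\le5.
\end{equation}
Under $\P_0$, the mixture
\[
\mathcal L_n=\int_{b/(2\sqrt M)}^{4b/\sqrt m}e^{\theta S_n-n\theta^2/2}\,\frac{d\theta}\theta
\]
is a nonnegative martingale with mean $\frac12\log(M/m)+\log8$. For $m\le n\le M$, it is at least $\int e^{uS_n/\sqrt n-u^2/2}k(u)\,du$. Let $Z\sim N(0,1)$. If $S_n>b\sqrt n$, then \eqref{k} gives
\[
\mathcal L_n\ge\frac{\E[k(b+Z)]}{\varphi(b)}\ge\frac{1-C/b}{b\varphi(b)}.
\]
The maximal inequality for nonnegative martingales proves the lemma for known variances.

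For unknown variances, let $\chi_n=(\sum_{i\le n}X_i^2)^{1/2}$ and $r_n=S_n/(\sqrt n\chi_n)$. Then $\Xbar_n>c_n\sighat_n$ if and only if $r_n>r$, where $r=r(n)>0$ is defined by $1-r^2=e^{-b^2/(n-1)}$. Note that $c_n=r/\sqrt{1-r^2}$. The density of $r_n$ on $(-1,1)$ is
\[
\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}(1-x^2)^{(n-3)/2}\le\sqrt{\frac{n-1}{2\pi}}\,(1-x^2)^{(n-3)/2}.
\]
Multiplying by $x/r$ and integrating over $(r,1)$, we obtain $\P_0\{r_n>r\}\le\varphi(b)/(r\sqrt{n-1})$. For $n-1\le b^2$ we have $r^2\ge1/2$, so these $n$ contribute at most $3b\varphi(b)$ in total.

For the remaining $n$, let $\mathscr D_n$ be generated by $(X_1,\ldots,X_n)/\chi_n$. These $\sigma$-fields increase with $n$, so $\mathcal M_n=\E_0[\mathcal L_n|\mathscr D_n]$ is a nonnegative martingale with the same mean as $\mathcal L_n$. Also $\chi_n$ is independent of $\mathscr D_n$. Take $Z$ independent of $\chi_n$. On $\{r_n>r\}$, for $m\le n\le M$,
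\[
\mathcal M_n\ge\sqrt{2\pi}\,\E\big[e^{r^2\chi_n^2/2}k(r\chi_n+Z)\big]=\sqrt{2\pi}\,(1-r^2)^{-n/2}\,\E[k(c_n\chi_n+Z)],
\]
where the equality follows by rescaling the chi density. For $n-1>b^2$ we have $c_n^2\le2$ and $q=c_n\sqrt n\in[b,2b]$. Moreover $\E[(\chi_n-\sqrt n)^2]\le\E[(\chi_n^2-n)^2]/n=2$. Thus \eqref{k} applies. As $nr^2\le nb^2/(n-1)\le b^2+1$, we obtain
\[
\mathcal M_n\ge\frac{1-C/b}{\varphi(b)\,r\sqrt n}\ge\frac{1-C/b}{\varphi(b)\sqrt{b^2+1}}.
\]
The maximal inequality for $\mathcal M_n$ completes the proof.
\end{proof}

For a fixed drift, expansions of $\E_\theta[\tau]$ belong to nonlinear renewal theory \citep{ls1979}. The last lemma is an upper bound that is uniform in the drift. It uses the following inequality of \citet[Theorem 3]{lorden1970}. If a random walk has independent increments distributed as $Y$, with $\E[Y]>0$, then its excess $\omega$ at the first passage above any nonnegative level satisfies
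\begin{equation}\label{lorden}
\E[\omega^2]\le\tfrac43\,\E[Y_+^3]/\E[Y].
\end{equation}

\begin{lemma}\label{lm:time}
For each $\eta\in(0,1)$ there are constants $b_\eta$ and $C_\eta$ such that, for all $b\ge b_\eta$, $m\ge2$ and $\theta>0$,
\[
\E_\theta[\tau]\le(b^2-1+\eta)/I(\theta)+C_\eta m.
\]
\end{lemma}

\begin{proof}
Write $I=I(\theta)$ and $\nu=b^2/I$, and drop the subscript $\theta$. Let $\eta\le1/2$ and $\eps=\eta^3$. We prove that
\begin{equation}\label{goal}
\E[\tau]\le(b^2-1+C\eta)/I+C_\eta\qquad\text{if }b\ge b_\eta\text{ and }\nu\ge2m+8/\eps.
\end{equation}
This suffices. Indeed, we may take $\eta$ so small that $C\eta\le1$. As $\tau$ is nondecreasing in $b$, for smaller $\nu$ we can raise $b$ until $\nu=2m+8/\eps$ and conclude that $\E[\tau]\le2m+8/\eps+C_\eta$. The lemma follows after renaming $C\eta$ as $\eta$.

All moment bounds below follow from the inequalities of Doob and Marcinkiewicz--Zygmund. For $2\le p\le32$, they show that the maximum modulus of the first $n$ partial sums of centered i.i.d.\ variables has $L^p$ norm at most $C\sqrt n$ times that of one summand.

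\emph{Step 1: comparison with a random walk.} Let $n_1=\lceil(1-\eps)\nu\rceil$ and $n_2=\lfloor(1+\eps)\nu\rfloor$. Then $m\le n_1\le n_2$ and $n_1-1\ge\nu/2$. Maxima and minima over $n$ refer to $n_1\le n\le n_2$. Put $Z_i=X_i-\theta$ and $W_n=\sum_{i\le n}Z_i$. For known variances, set $\xi_i=1$ and $d_i=2\theta Z_i$. For unknown variances, set
\[
\xi_i=\frac{X_i^2}{1+\theta^2},\qquad d_i=\xi_i-Z_i^2=\frac{\theta^2(1-Z_i^2)+2\theta Z_i}{1+\theta^2}.
\]
In both cases $\E[\xi_i]=1$, $\|\xi_i\|_{32}\le C$, $\E[d_i]=0$ and $\|d_i\|_{32}\le C\sqrt I$. In the second case we also have $\|d_i\|_{32}\le C$. Let $D_n=\sum_{i\le n}d_i$ and $\xibar_n=n^{-1}\sum_{i\le n}\xi_i$. For $n\ge n_1$, we claim that $\tau\le n$ if
\begin{equation}\label{suff}
\Xbar_n>0\quad\text{and}\quad nI+(D_n+W_n^2/n)/\xibar_n>b^2+2I.
\end{equation}
For known variances, the left-hand side of the second inequality equals $n\Xbar_n^2$. For unknown variances, the claim follows from $nb^2/(n-1)\le b^2+2I$ and
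\[
n\log\Big(1+\frac{\Xbar_n^2}{\sighat_n^2}\Big)=nI+n\log\frac{\xibar_n}{\sighat_n^2}\ge nI+\frac{n(\xibar_n-\sighat_n^2)}{\xibar_n}=nI+\frac{D_n+W_n^2/n}{\xibar_n}.
\]

Define $Y_n=nI+D_n$, $Q=W_{n_1}^2/n_1$ and
\[
\zeta=2\max_n|D_n+W_n^2/n|\,\max_n|\xibar_n-1|+\max_n|W_n^2/n-Q|.
\]
If $n_1\le n\le n_2$ and $\xibar_n\ge1/2$, the left-hand side of the second inequality in \eqref{suff} is at least $Y_n+Q-\zeta$. The first term of $\zeta$ vanishes for known variances. Otherwise its $L^8$ norm is at most $C(\sqrt{\nu(I\wedge1)}+1)/\sqrt\nu$. The second term has $L^8$ norm at most $C\sqrt\eps$, because $n_2-n_1\le2\eps\nu$ and
\[
|W_n^2/n-Q|\le|W_n-W_{n_1}|\,|W_n+W_{n_1}|/n+Q(n-n_1)/n.
\]
As $1/\nu\le\eps$, we conclude that
\begin{equation}\label{zeta}
\|\zeta\|_8^2\le C\{(I\wedge1)+\eps\}.
\end{equation}
Let $y=b^2+2I-Q$ and $t(u)=\inf\{n\ge n_1:Y_n>y+u\}$. On the event
\[
G=\big\{\min\nolimits_n\xibar_n\ge1/2,\ \min\nolimits_n\Xbar_n>0,\ Y_{n_2}>y+\zeta\big\},
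\]
we have $t(\zeta)\le n_2$, and \eqref{suff} holds at $n=t(\zeta)$. Therefore
\begin{equation}\label{three}
\E[\tau]\le\E[t(\eta)]+\E[(t(\zeta)-t(\eta))_+]+\E[\tau;G^c].
\end{equation}

\emph{Step 2: the main term.} The level $y$ is known at time $n_1$, so $t(u)$ is a stopping time for each fixed $u$. It has finite mean, since $Y_n$ has positive drift and $y-Y_{n_1}$ is integrable. Let $\omega=Y_{t(\eta)}-y-\eta$ if $t(\eta)>n_1$, and $\omega=0$ otherwise. By Wald's identity and $\E[Q]=1$,
\[
I\,\E[t(\eta)]=\E[Y_{t(\eta)}]\le b^2+2I-1+\eta+\E[(Y_{n_1}-y)_+]+\E[\omega].
\]
We have $Y_{n_1}-y\le D_{n_1}+Q-\eps b^2$ and $\|D_{n_1}+Q\|_4\le Cb$. Hence $\E[(Y_{n_1}-y)_+]\le Cb^4/(\eps b^2)^3\le\eta$ for $b\ge b_\eta$. Applying \eqref{lorden} conditionally on $X_1,\ldots,X_{n_1}$, we obtain $\E[\omega^2]\le C(I^2+I^{1/2})$. Thus $\E[\omega]\le C(I+I^{1/4})\le\eta+C_\eta I$, and
\[
\E[t(\eta)]\le(b^2-1+3\eta)/I+C_\eta.
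\]

\emph{Step 3: the perturbation.} For fixed $u$, the increment $t(u+1)-t(u)$ is at most the time that the walk, restarted at $t(u)$, takes to rise by more than 1. For $nI\ge2$, this time exceeds $n$ with probability at most $\P\{|D_n|\ge nI/2\}\le C(nI)^{-3}$. Its $L^2$ norm is therefore at most $C(1+1/I)$. Now
\[
(t(\zeta)-t(\eta))_+\le\sum_{j\ge0}\{t(\eta+j+1)-t(\eta+j)\}\ind\{\zeta>\eta+j\}.
\]
The Cauchy--Schwarz inequality, Markov's inequality and \eqref{zeta} give
\[
\E[(t(\zeta)-t(\eta))_+]\le C\Big(1+\frac1I\Big)\sum_{j\ge0}\frac{\|\zeta\|_4^2}{(\eta+j)^2}\le C\Big(1+\frac1I\Big)\frac{(I\wedge1)+\eps}{\eta^2}\le\frac{C\eta}I+C_\eta.
\]

\emph{Step 4: the exceptional event.} Note that $\nu\theta^2\ge b^2$. By eighth moments, the first two conditions in $G$ fail with probabilities at most $C\nu^{-4}$ and $C(\nu\theta^2)^{-4}\le Cb^{-8}$. As $3I\le\eps b^2/2$, we have $Y_{n_2}-y-\zeta\ge\eps b^2/2+D_{n_2}-\zeta$, where $\|D_{n_2}-\zeta\|_8\le Cb$. Hence
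\[
\P(G^c)\le C\nu^{-4}+C(\eps b)^{-8}.
\]
Let $n\ge17\nu$. For known variances, $b/\sqrt n\le\theta/4$. For unknown variances, Bernoulli's inequality gives $c_n^2=(1+\theta^2)^{\nu/(n-1)}-1\le\theta^2/16$. In both cases $\tau>n$ implies $W_n\le-n\theta/2$ or $\sum_{i\le n}Z_i^2>4n$. Thus $\P\{\tau>n\}\le C(n\theta^2)^{-3}+Cn^{-3}\le C(\nu/n)^3$, and $\|\tau\|_2\le C\nu$. For $b\ge b_\eta$ it follows that
\[
\E[\tau;G^c]\le C\nu\{\nu^{-2}+(\eps b)^{-4}\}\le C+\frac{C}{\eps^4b^2I}\le C+\frac\eta I.
\]
Inserting the bounds of Steps 2--4 in \eqref{three} proves \eqref{goal}.
\end{proof}

\section{Conclusion}
The uniform bound of \cite{rz2024} can be made variance-specific with the sharp leading constant, even if the variances are unknown. The unavoidable price is that $-3\log\log T$ becomes $+3\log\log T$. For bounds of this form with a growing additive coefficient, a constant level of exploration is optimal among all rules up to $o(1)$. For bounded $B$ we have determined the optimal factor only up to $O(1)$, and we have not evaluated the absolute constant in Theorem \ref{th:simple}. We have also left open the analogue of Theorem \ref{th:ratio} for unknown variances and the optimal factor when the horizon is not given.

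\begin{thebibliography}{99}
\bibitem[Audibert et~al.(2009)]{ams2009} Audibert, J.-Y., Munos, R. and Szepesv\'ari, C. (2009). Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.} 410, 1876--1902.
\bibitem[Auer et~al.(2002)]{acf2002} Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Mach. Learn.} 47, 235--256.
\bibitem[Burnetas and Katehakis(1996)]{bk1996} Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.} 17, 122--142.
\bibitem[Cowan et~al.(2018)]{chk2018} Cowan, W., Honda, J. and Katehakis, M. N. (2018). Normal bandits of unknown means and variances. \emph{J. Mach. Learn. Res.} 18. arXiv:1504.05823.
\bibitem[Fellouris and Tartakovsky(2012)]{ft2012} Fellouris, G. and Tartakovsky, A. G. (2012). Nearly minimax one-sided mixture-based sequential tests. \emph{Sequential Anal.} 31. arXiv:1110.0902.
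\bibitem[Garivier et~al.(2022)]{ghms2022} Garivier, A., Hadiji, H., M\'enard, P. and Stoltz, G. (2022). KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{J. Mach. Learn. Res.} 23. arXiv:1805.05071.
\bibitem[Garivier et~al.(2019)]{gms2019} Garivier, A., M\'enard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.} 44, 377--399.
\bibitem[Han et~al.(2024)]{hkz2024} Han, Q., Khamaru, K. and Zhang, C.-H. (2024). UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126.
\bibitem[Honda and Takemura(2014)]{ht2014} Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. In \emph{Proceedings of AISTATS}.
\bibitem[Honda and Takemura(2015)]{ht2015} Honda, J. and Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{J. Mach. Learn. Res.} 16, 3721--3756.
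\bibitem[Ito et~al.(2022)]{ith2022} Ito, S., Tsuchiya, T. and Honda, J. (2022). Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. arXiv:2206.06810.
\bibitem[Katehakis and Robbins(1995)]{kr1995} Katehakis, M. N. and Robbins, H. (1995). Sequential choice from several populations. \emph{Proc. Natl. Acad. Sci. USA} 92, 8584--8585.
\bibitem[Lai(1976)]{lai1976} Lai, T. L. (1976). On confidence sequences. \emph{Ann. Statist.} 4, 265--280.
\bibitem[Lai(1987)]{lai1987} Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.} 15, 1091--1114.
\bibitem[Lai and Robbins(1985)]{lairobbins1985} Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 4--22.
\bibitem[Lai and Siegmund(1979)]{ls1979} Lai, T. L. and Siegmund, D. (1979). A nonlinear renewal theory with applications to sequential analysis II. \emph{Ann. Statist.} 7, 60--76.
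\bibitem[Lerche(1986)]{lerche1986} Lerche, H. R. (1986). An optimal property of the repeated significance test. \emph{Proc. Natl. Acad. Sci. USA} 83, 1546--1548.
\bibitem[Lorden(1970)]{lorden1970} Lorden, G. (1970). On excess over the boundary. \emph{Ann. Math. Statist.} 41, 520--527.
\bibitem[Pollak(1978)]{pollak1978} Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. \emph{Ann. Statist.} 6, 910--916.
\bibitem[Ren and Zhang(2024)]{rz2024} Ren, H. and Zhang, C.-H. (2024). On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279.
\bibitem[Robbins(1952)]{robbins1952} Robbins, H. (1952). Some aspects of the sequential design of experiments. \emph{Bull. Amer. Math. Soc.} 58, 527--535.
\bibitem[Robbins(1970)]{robbins1970} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.
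\bibitem[Siegmund(1985)]{siegmund1985} Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.
\end{thebibliography}

\end{document}
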